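# Demand Response with a Single Price and Dominant Supply Function Bids

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a supply function market that pays all customers the same price, the best bid normally depends on the bids of the others. We show that a small change in the market rule removes this dependence. The price is rounded down to a fine grid, the increments of the bids are bounded, and the rounding remainder is offered to every bidder. Suppose that costs are strongly convex, that marginal costs have bounded elasticity, and that at the price cap each of the $n$ customers wants to shed an $O(1/n)$ fraction of the deficit. For large $n$, each customer then has a dominant bid, computed from its own cost alone. If the deficit can be covered at the cap, every equilibrium, with complete or private information, has price and volume within a factor $1\pm O(1/n)$ of the competitive ones. Its cost is within $1+O(1/n^2)$ of the least cost of that volume. This order is optimal among single-price dominant-strategy mechanisms with bounded price and asymptotically correct volume. By rationing a constant number of customers whose competitive shares are of order $1/n$, the deficit can be matched exactly, at a cost within $1+O(1/n)$ of the optimum.**

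***Index Terms*— Demand response, Supply function bidding, Uniform price, Dominant strategy, Efficiency loss.**

## I. Introduction

A utility company facing a supply deficit can buy load reductions from its customers. Supply function bidding is a convenient way to do so: each customer states how much it will shed at each price, and one price clears the market. Li, Chen and Dahleh [1] study this market with linear supply functions. They characterize its Nash equilibrium by a convex program and bound the efficiency loss when no customer is too large. Their stated aim is a simple and scalable market that serves both the individual customer and the system under uncertain supply.

The Nash equilibrium asks a great deal of the customers. Each equilibrium bid depends on everybody's cost function, although cost privacy is one of the reasons for using the market. The iterative algorithm in [1] reaches the equilibrium if customers follow a prescribed update, but following it is not shown to be in their interest. With general supply functions and an uncertain deficit, the equilibrium bids solve a system of differential equations [2], and some equilibria have prices far from competitive [3]. Other parameterizations have better efficiency guarantees [4], [5], again at complete-information Nash equilibria.

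Dominant strategies would remove these difficulties, but they are usually obtained by giving up the single price. The Vickrey auction [6] and the approximately Walrasian mechanisms of [7] use individual prices. Individual subsidies are likewise used in [8] to make the Nash equilibrium of [1] efficient. Under the usual uniform-price rule, a bidder with several units gains by withholding [9]. Large markets then give only approximate incentive compatibility [10], [11], or asymptotic efficiency under suitable noise [12]. Truthful single-price mechanisms are known for one unit per bidder [6] and for linear valuations with known budgets [13]. Others rely on randomization [14], [15], [16]. To our knowledge, no deterministic single-price mechanism with exactly dominant strategies and vanishing efficiency loss has been given for a nonparametric class of convex costs.

We give such a mechanism, and it stays close to ordinary supply function bidding. The price is rounded down to a tick, and each customer may add the resulting remainder, up to a small limit, to its own quantity. At each price the customer should bid *the smallest quantity that earns what it would earn as a price taker one tick lower*. Tick sizes and small adjustments of the traded volume have been used before to eliminate noncompetitive Nash equilibria [17], [18]. Here they make the optimal bid independent of the other bids.

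Specifically, for strongly convex costs with marginal costs of bounded elasticity, and a large market of small customers that can cover the deficit at the price cap, we show the following.

- The bid just described is dominant. For given market parameters it does not depend on the deficit, as long as the deficit exceeds a known lower bound.
- Every equilibrium, including mixed, correlated and Bayesian ones, has relative price and volume errors $O(1/n)$. Its efficiency loss for the volume bought is $1+O(1/n^2)$.
- The deficit is matched exactly if a constant number of designated customers, each with a competitive share of order $1/n$, are rationed. The efficiency loss is then $1+O(1/n)$.
- The order $1/n^2$ cannot be improved by a single-price dominant-strategy mechanism with bounded price and asymptotically correct volume, even with quadratic costs and randomization.

Section II describes the market and Section III derives the dominant strategy. Section IV studies the efficiency loss. Section V treats quadratic costs, for which the dominant bid is linear. Section VI gives a variant with weaker guarantees for nonconvex costs and capacity limits.

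## II. System Model: A Single Price with a Tick

Following [1], a utility company must cover a deficit $d>0$ from a set $N$ of $n$ customers. Customer $i$ sheds $q_i\ge0$ at a privately known cost $C_i(q_i)$. At price $p$ its net revenue is $pq_i-C_i(q_i)$.

Through Section IV, each $C_i$ is continuously differentiable, with $C_i(0)=0$ and $C_i'(0)\ge0$. For known constants $\bar b>0$ and $\alpha\in(0,1]$, it satisfies

- **(A1)** $C_i'(y)-C_i'(x)\ge (y-x)/\bar b$ for $y\ge x\ge 0$;
- **(A2)** $C_i'(tq)\le t^{1/\alpha}C_i'(q)$ for $t\ge1$ and $q\ge0$.

For example, $C_i$ may be any polynomial of degree at most $1+1/\alpha$ with nonnegative coefficients, no constant term, and quadratic coefficient at least $1/(2\bar b)$.

Let $\pi_i(p)=\max_{q\ge0}\{pq-C_i(q)\}$ be the price-taking profit, and let $S_i(p)$ be the maximizer. The assumptions give

$$S_i(p)\le \bar bp,\qquad S_i(tp)\ge t^\alpha S_i(p)\quad (t\ge1), \tag{1}$$

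$$\pi_i(p)-\big(pq-C_i(q)\big)\ge \frac{(q-S_i(p))^2}{2\bar b}\quad(q\ge0). \tag{2}$$

For $A\subseteq N$ write $S_A=\sum_{i\in A}S_i$ and $Q_A=\sum_{i\in A}q_i$. We drop the subscript when $A=N$. The competitive price $\bar p$ solves $S(\bar p)=d$, and $\bar q_i=S_i(\bar p)$. The least total cost of shedding a volume $Q$ is denoted $\mathrm{OPT}(Q)$. Since $C_i(q)\ge q^2/(2\bar b)$,

$$\mathrm{OPT}(Q)\ge \frac{Q^2}{2n\bar b}. \tag{3}$$

### A. The market rule

The utility company announces a price cap $P$. By (1), no customer wants to shed more than $\kappa:=\bar bP$. It also chooses $0<\epsilon\le\sqrt\alpha/6$ and sets

$$\delta=\epsilon^2,\qquad r=1+\delta,\qquad \eta=\sqrt2\,\epsilon\kappa .$$

Prices lie on the ladder $\mathcal P=\{P,P/r,P/r^2,\dots\}$. For a target volume $D>0$, the market has three steps.

1. Each customer bids a supply function $x_i:\mathcal P\to[0,\infty)$. The bid must be *admissible*: for every ladder price $p<P$,
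$$(1+\alpha\delta/2)\,x_i(p)\le x_i(rp)\le x_i(p)+\eta. \tag{4}$$
2. The price $p^*$ is the highest $p\in\mathcal P$ with $\sum_i x_i(p)\le D$. The utility company announces $p^*$ and the remainder $\sigma=D-\sum_ix_i(p^*)$.
3. Each customer chooses a quantity satisfying
$$x_i(p^*)\le q_i\le x_i(p^*)+\min\{\sigma,\eta\} \tag{5}$$
and is paid $p^*q_i$.

The price is well defined, because (4) forces $x_i(p)\to0$ as $p\to0$.

### B. Why a tick?

With a continuous price, a customer weighs the margin on its last unit against its effect on the price. That effect is determined by the slopes of the other bids.

With a tick, the customer instead weighs a limited quantity at one price against a larger quantity one tick lower. The lower bound in (4) ensures that a one-tick drop releases enough volume to let the customer shed all it wants. Step 3 makes that volume available to it. The value of the second option is therefore the price-taking profit, which does not involve the other bids.

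## III. Strategic Demand Response with Dominant Bids

### A. The break-even strategy

A strategy consists of an admissible bid and a rule for choosing the quantity in (5).

**Definition 1** *A strategy is dominant if it maximizes the customer's net revenue against every profile of strategies of the other customers.*

**Definition 2** *The break-even strategy of customer $i$ is to bid*

$$\phi_i(p)=\min\{q\ge0:\ pq-C_i(q)\ge\pi_i(p/r)\} \tag{6}$$

*and then choose its most profitable quantity in (5).*

The quantity $S_i(p/r)$ satisfies the inequality in (6), and $q=0$ earns zero. By continuity,

$$\phi_i(p)\le S_i(p/r),\qquad p\phi_i(p)-C_i(\phi_i(p))=\pi_i(p/r). \tag{7}$$

Shedding $S_i(p)$ at the price $p/r$ shows that

$$\pi_i(p/r)\ge\pi_i(p)-\delta pS_i(p). \tag{8}$$

**Lemma 1** *If $p\in\mathcal P$ and $pq-C_i(q)\ge\pi_i(p/r)$, then $|q-S_i(p)|\le\eta$. In particular, $S_i(p)\le\phi_i(p)+\eta$.*

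*Proof:* By (2), (8) and (1), $(q-S_i(p))^2\le2\bar b\delta pS_i(p)\le2\delta\kappa^2=\eta^2$. ∎

**Lemma 2** *The break-even bid is admissible.*

*Proof:* Drop the index $i$ and fix a ladder price $p<P$. The upper bound in (4) holds because $\phi(rp)\le S(p)\le\phi(p)+\eta$.

For the lower bound we may assume $x:=\phi(p)>0$. Put $p_-=p/r$, $y=S(p_-)\ge x$ and $m=C'(x)\in(0,p_-]$. Define

$$g=y/x-1,\qquad z=1-m/p_- .$$

By (7) and convexity,

$$\delta p_-x=p_-(y-x)-\big(C(y)-C(x)\big)\le(p_--m)(y-x),$$

so $\delta\le zg$. Since $S(m)=x$, (1) gives $1+g\ge(1-z)^{-\alpha}\ge1+\alpha z$. Hence $z\le g/\alpha$ and $g^2\ge\alpha\delta$. As $\epsilon\le\sqrt\alpha/6$, we obtain $g\ge6\delta$.

Let $x_+=\phi(rp)$. Using (7) and convexity again,

$$\pi(p)=rpx_+-C(x_+)\le\pi(p_-)+\delta px+(rp-m)(x_+-x).$$

On the other hand, $\pi(p)\ge\pi(p_-)+\delta p_-y$. Therefore

$$(rp-m)(x_+-x)\ge\delta p_-x(g-\delta)\ge\tfrac56\,\delta p_-xg .$$

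Finally,

$$0<rp-m=p_-(r^2-1+z)\le p_-(3\delta+g/\alpha)\le \frac{3p_-g}{2\alpha}.$$

Thus $x_+-x\ge\frac59\alpha\delta x\ge\frac12\alpha\delta x$. ∎

**Theorem 1** *Assume (A1), (A2) and $D\ge3\kappa/(\alpha\epsilon)$. Then the break-even strategy is dominant. Moreover, every best response of customer $i$ to any admissible bids of the others leads to an outcome with*

$$q_i=\min\{S_i(p^*),\,x_i(p^*)+\sigma\},\qquad p^*q_i-C_i(q_i)\ge\pi_i(p^*/r). \tag{9}$$

*Proof:* Fix the other bids and let $u(p)=D-\sum_{j\ne i}x_j(p)$, a nonincreasing function. For ladder prices with $u(p)\ge0$, define

$$V(p)=\max_{0\le q\le u(p)}\{pq-C_i(q)\}.$$

The unique maximizer is $\min\{S_i(p),u(p)\}$. Whatever customer $i$ bids, $x_i(p^*)+\sigma=u(p^*)$, so its net revenue is at most $V(p^*)$.

Let $\hat p$ be the price produced by the break-even bid. It is the highest ladder price with $\phi_i(\hat p)\le u(\hat p)$. By (7) and Lemma 1, the interval (5) contains $\min\{S_i(\hat p),u(\hat p)\}$. The break-even strategy thus earns

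$$V(\hat p)\ge\pi_i(\hat p/r).$$

We show that $\hat p$ maximizes $V$. If $p<\hat p$, then $V(p)\le\pi_i(p)\le\pi_i(\hat p/r)\le V(\hat p)$.

For higher prices it suffices to prove that $V(rp)<V(p)$ whenever $\hat p\le p<P$ and $u(rp)\ge0$. There are two cases.

i) Suppose $u(p)\ge S_i(p)$, so that $V(p)=\pi_i(p)$. Since $rp>\hat p$, we have $u(rp)<\phi_i(rp)$. By (6), $V(rp)<\pi_i(p)$.

ii) Suppose $u(p)<S_i(p)$. Write $u=u(p)$ and $u'=u(rp)$, so that $u'\le u<\kappa$. By (4) and $\alpha\epsilon\le1/6$,

$$u-u'\ge\frac{\alpha\delta}{2}(D-u)\ge\frac{3-\alpha\epsilon}{2}\,\epsilon\kappa\ge\eta .$$

The quantity limit binds at both prices, and $C_i'(u)\le p$. Hence (A1) gives

$$V(p)-V(rp)=\int_{u'}^{u}\big(p-C_i'(q)\big)\,dq-\delta pu'\ \ge\ \frac{(u-u')^2}{2\bar b}-\delta pu'. \tag{10}$$

This is positive, because $\eta^2/(2\bar b)=\delta P\kappa>\delta pu'$.

Dominance follows. Any other best response also earns $V(\hat p)$. Its price therefore satisfies $V(p^*)=V(\hat p)$, which forces $p^*\le\hat p$. Its quantity must be the maximizer defining $V(p^*)$, and its net revenue is at least $\pi_i(\hat p/r)\ge\pi_i(p^*/r)$. ∎

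By this theorem, a customer needs no information about the other customers. Nor does it need to know the target: the same bid is optimal for every $D\ge3\kappa/(\alpha\epsilon)$. By (9), its net revenue is nonnegative, and it never sheds more than it would like at the announced price.

### B. Distributed supply function bidding

Customers need not transmit whole functions. The utility company can find $p^*$ by bisection on the ladder. In each round:

- It announces a price $p$, and each customer returns one number in $[0,\bar bp]$.
- It searches higher if the numbers sum to at most $D$, and lower otherwise.

The highest accepted price and the answers given at that price are used in step 3. Every price $p\le D/(n\bar b)$ is accepted, so the search can start from the highest such ladder price. With the parameters of Section IV there are $O(n^2)$ candidates, and $O(\log n)$ rounds suffice.

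Suppose the others answer $\phi_j(p)$. Whatever customer $i$ answers, it ends with some ladder price $p$ and a quantity at most $u(p)$. It therefore cannot earn more than $V(\hat p)$. Thus answering according to (6) is an equilibrium of the protocol itself, for every profile of costs.

## IV. Efficiency Loss of the Equilibria

A mechanism with dominant strategies may have other equilibria as well. We bound all of them at once.

**Definition 3** *An equilibrium is a joint distribution of cost functions and strategies under which no customer can raise its expected net revenue by switching to a strategy chosen from its own cost function alone.*

This includes pure and mixed Nash equilibria, coarse correlated equilibria, and Bayesian equilibria for any prior. All maps are assumed measurable.

Let $H=n\kappa/d$, so that no customer wants to shed more than a fraction $H/n$ of the deficit. We assume $H\ge1$, and regard $H$ and $\alpha$ as fixed while $n$ grows. In Subsections A and B we take

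$$n\ge\frac{24H^2}{\alpha^{3/2}},\qquad \epsilon=\frac{4H}{\alpha n},\qquad \gamma:=\frac{n\eta}{d}=\frac{4\sqrt2\,H^2}{\alpha n}. \tag{11}$$

Then $\epsilon\le\sqrt\alpha/6$ and $\gamma\le1/4$. Theorem 1 applies to every target $D\ge3d/4$.

**Lemma 3** *Run the market among a set $A\subseteq N$ with target $D\ge3d/4$.*

1) *For all strategies, $Q_A\le D+\gamma d$. If $p^*<P$, then also $Q_A>D-\gamma d$.*

2) *In every equilibrium, almost surely, each $i\in A$ satisfies (9) and $S_i(p^*)-\eta\le q_i\le S_i(p^*)$. Moreover, $Q_A\ge\min\{D,S_A(p^*)\}$.*

*Proof:* The upper bound in 1) follows from (5). If $p^*<P$, then (4) gives

$$Q_A\ge\sum_{i\in A}x_i(p^*)\ge\sum_{i\in A}x_i(rp^*)-n\eta>D-\gamma d .$$

For 2), switching to the break-even strategy yields a bounded net revenue that is at least the actual one in every realization. In equilibrium the expected gain is not positive, so the gain is zero almost surely. Each customer therefore almost surely plays a best response, and Theorem 1 and Lemma 1 apply.

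If some customer has $q_i=x_i(p^*)+\sigma$, then $Q_A\ge D$ by (5). Otherwise (9) gives $Q_A=S_A(p^*)$. ∎

### A. Matching the supply approximately

**Theorem 2** *Assume (A1), (A2) and (11), and run the market among all customers with $D=d$. In every equilibrium, the following hold almost surely whenever $\bar p\le P$:*

1) $|Q-d|\le\gamma d$ *and* $\sum_i|q_i-\bar q_i|\le3\gamma d$;

2) $(1-\gamma)^{1/\alpha}\le p^*/\bar p\le(1+2\gamma)^{1/\alpha}$;

3) $\displaystyle\sum_iC_i(q_i)\le\Big(1+\frac{96H^3}{\alpha^2n^2}\Big)\mathrm{OPT}(Q)$.

*Proof:* Lemma 3 gives $|Q-d|\le\gamma d$. When $p^*=P$, the lower bound uses $S(P)\ge d$. Consequently,

$$(1-\gamma)d\le Q\le S(p^*)\le Q+\gamma d\le(1+2\gamma)d. \tag{12}$$

The differences $S_i(p^*)-\bar q_i$ all have the same sign. Hence

$$\sum_i|q_i-\bar q_i|\le n\eta+|S(p^*)-d|\le3\gamma d.$$

Statement 2) follows from (12) and the second inequality in (1), applied between $p^*$ and $\bar p$.

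Every allocation of the volume $Q$ costs at least $p^*Q-\sum_i\pi_i(p^*)$. By (8) and (9),

$$\sum_iC_i(q_i)\le p^*Q-\sum_i\pi_i(p^*)+\delta p^*S(p^*)\le\mathrm{OPT}(Q)+\delta(1+2\gamma)Pd .$$

By (3), $\mathrm{OPT}(Q)\ge(1-\gamma)^2Pd/(2H)$. Since $\gamma\le1/4$, the relative excess is at most $6H\delta=96H^3/(\alpha n)^2$. ∎

The imbalance $\gamma d$ equals the load shed by a bounded number of average customers, however large the market is. A utility company with a small regulating reserve can absorb it. Otherwise it can be passed to a few customers, as follows.

### B. Matching the supply exactly

Fix in advance a set $K$ of $k<n$ *balancing customers*, who do not bid. Run the market among $A=N\setminus K$ with target $D=(1-\gamma)d$. By Lemma 3, $Q_A\le d$ for all strategies.

Then offer the residual $d-Q_A$ to the balancing customers in a fixed order, at the same price $p^*$. Each may take any part of what is left. A balancing customer affects neither the price nor the amount offered to it. Its dominant strategy, and its only optimal choice, is to take that amount up to $S_j(p^*)$.

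**Theorem 3** *Assume (A1), (A2) and (11), and put $\tau=2kH/n$. In this market every customer has a dominant strategy. In every equilibrium, the following hold almost surely whenever $\bar p\le P$ and $\sum_{j\in K}\bar q_j\ge2\gamma d$:*

1) $\sum_iq_i=d$ *and* $\sum_i|q_i-\bar q_i|\le2\tau d$;

2) $\bar p\le p^*\le(1+\tau)^{1/\alpha}\bar p$;

3) $\sum_iC_i(q_i)\le(1+2H\tau)\,\mathrm{OPT}(d)$.

*Proof:* Theorem 1 gives dominance for the bidders. We first show that $p^*\ge\bar p$ and $S_K(p^*)\ge d-Q_A$. The latter inequality means that the whole residual is taken.

If $p^*<P$, Lemma 3 gives

$$S_A(p^*)\ge Q_A>(1-2\gamma)d\ge S_A(\bar p).$$

Thus $p^*>\bar p$, and $S_K(p^*)\ge2\gamma d>d-Q_A$.

If $p^*=P$, then $p^*\ge\bar p$, and either $Q_A\ge D$ or $Q_A=S_A(P)$. In the first case the residual is at most $\gamma d\le S_K(P)$. In the second it is at most $S_K(P)$ because $S(P)\ge d$.

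Next, $k\kappa\ge\sum_{j\in K}\bar q_j\ge2\gamma d$, so

$$S(p^*)\le Q_A+\gamma d+k\kappa\le(1+\tau)d .$$

Together with (1), this proves 2).

Both $q_i$ and $\bar q_i$ are at most $S_i(p^*)$, and both vectors sum to $d$. Hence $\sum_i(q_i-\bar q_i)^+\le\tau d$, which proves 1). Marginal costs on all shed units are at most $P$, so the excess cost is at most $P\tau d$. Statement 3) follows from $\mathrm{OPT}(d)\ge Pd/(2H)$. ∎

The two conditions on the cost profile hold automatically when marginal costs also have a known linear upper bound.

**Corollary 1** *Consider all costs satisfying (A1), (A2) and $C_i'(q)\le q/\underline b$, where $0<\underline b\le\bar b$. For all large $n$ there is a deterministic single-price mechanism in which reporting the true cost is dominant. At every truthful profile it is individually rational and matches $d$ exactly, and its price and total cost are within a factor $1+O(1/n)$ of the competitive ones.*

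*Proof:* Take $P=d/(n\underline b)$, so that $H=\bar b/\underline b$. Since $\underline bp\le S_i(p)\le\bar bp$, we have $\bar p\le P$ and $\bar q_j\ge d/(Hn)$. Theorem 3 therefore applies with $k=\lceil12H^3/\alpha\rceil$. Let the utility company play the dominant strategies on behalf of the reported costs. ∎

### C. A lower bound

Some loss is unavoidable, even with quadratic costs. By the revelation principle, it suffices to consider mechanisms in which customers report their costs.

Take $d=n$ and $C_i(q)=q^2/(2\theta_i)$ with $\theta_i\in[1,H]$. This is our model with $\bar b=H$ and $P=\alpha=1$.

**Theorem 4** *For every $H>1$ and $M>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and consider a single-price mechanism for these costs, possibly randomized. Suppose that truthful reporting always maximizes expected net revenue, and that every outcome satisfies $|p|\le M$ and $|Q-d|\le cd$. Then at some profile*

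$$\mathbb E\left[\frac{\sum_iC_i(q_i)}{\mathrm{OPT}(Q)}\right]\ge1+\frac{c}{n^2}.$$

*If the mechanism is deterministic and always has $Q=d$, then at some profile $\sum_i|q_i-\bar q_i|\ge cd/n$.*

The proof is in the Appendix. It follows that the efficiency loss in Theorem 2 has the optimal order. The misallocated volume $O(d/n)$ of the mechanism in Corollary 1 is also of optimal order. For the *cost* under exact matching, a gap between $1/n^2$ and $1/n$ remains.

## V. A Special Case with Quadratic Cost Functions

Let $C_i(q)=c_iq^2/2$ with $c_i\in[\underline c,\bar c]$ and $\underline c>0$. It is shown in [1] that the Nash bids are then independent of $d$, although each depends on all the costs. Solving (6) gives

$$\phi_i(p)=\frac{\rho}{c_i}\,p,\qquad \rho=1-\sqrt{1-r^{-2}} .$$

The break-even bid is therefore linear, and every customer shades its true supply function by the same factor.

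In this case no price cap is needed. Take any $\delta>0$, $r=1+\delta$ and the ladder $\{r^l:l\in\mathbb Z\}$, and set $D=d$. Admit the linear bids $x_i(p)=b_ip$ with $b_i\ge\rho/\bar c$. Replace (5) by

$$b_ip^*\le q_i\le\min\{b_ip^*+\sigma,\ b_ip^*/\rho\}.$$

The price is now the clearing price $d/\sum_ib_i$ of [1], rounded down to the ladder.

**Theorem 5** *Suppose $(n-1)\rho\,\underline c/\bar c\ge\sqrt{2/\delta}$. Then bidding $b_i=\rho/c_i$ and choosing the best permitted quantity is dominant for every $d>0$. When all customers do so,*

$$\bar p\le p^*\le\frac{\bar p}{\rho},\qquad d\le Q\le\frac d\rho,\qquad \sum_iC_i(q_i)\le\frac{(1+\rho)^2}{4\rho}\,\mathrm{OPT}(Q).$$

*Proof:* We follow the proof of Theorem 1. The optimal quantity is permitted because $b_ip/\rho=S_i(p)$. In case ii), $u-u'=\delta p\sum_{j\ne i}b_j$, so the hypothesis gives

$$\frac{c_i(u-u')^2}{2}\ge\frac{\delta p^2}{c_i}>\delta pu' .$$

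Thus (10), with $1/c_i$ in place of $\bar b$, is again positive. The other steps are unchanged.

Since $\rho r\le1$, the price satisfies $\rho S(p^*)\le d<\rho rS(p^*)\le S(p^*)$. As in Lemma 3, $\min\{d,S(p^*)\}\le Q\le S(p^*)$. These inequalities give the price and volume bounds.

The marginal costs $m_i=c_iq_i$ lie in $[\rho p^*,p^*]$. Let $\langle\cdot\rangle$ denote the average with weights proportional to $1/c_i$. The cost ratio is $\langle m^2\rangle/\langle m\rangle^2$. Averaging $(m_i-\rho p^*)(p^*-m_i)\ge0$ gives

$$\langle m^2\rangle\le(1+\rho)p^*\langle m\rangle-\rho (p^*)^2\le\frac{(1+\rho)^2}{4\rho}\langle m\rangle^2 .$$

∎

For example, take 300 customers with $\bar c/\underline c\le2.5$ and a tick $\delta$ of $0.02\%$. Then $\rho>0.98$ and the hypothesis holds. For every deficit, price and volume are within $2.1\%$ of their competitive values, and the cost is within $0.011\%$ of $\mathrm{OPT}(Q)$.

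## VI. Nonconvex Costs and Capacity Limits

Assumptions (A1) and (A2) exclude on/off appliances and capacity limits. Dominant bids still exist for such customers if the target falls as the price rises.

Let $C_i:[0,\infty)\to[0,\infty]$ be lower semicontinuous, with $C_i(0)=0$ and $C_i(q)=\infty$ for $q>\kappa$. Let $S_i(p)$ be the smallest price-taking optimum. Modify the market as follows.

- The ladder is $\{0,\Delta,\dots,L\Delta=P\}$.
- The target at price $l\Delta$ is $D(l\Delta)=d+(L+1-l)\kappa$.
- Every nondecreasing bid with $x_i(0)=0$ is admissible, and $\eta=\infty$.

Define the break-even bid by $\phi_i(0)=0$ and by (6) with $p-\Delta$ in place of $p/r$.

**Theorem 6** *In this market the break-even strategy is dominant for all such costs. If all customers use it and $S(P)\ge d$, then $Q\ge d$ and*

$$\sum_iC_i(q_i)\le\mathrm{OPT}(Q)+n\kappa\Delta,\qquad S(p^*-t)\le\frac{d+(L+1)\kappa}{1-\Delta/t}\quad(\Delta<t\le p^*).$$

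*Proof:* To see that the bid is nondecreasing, take $p\ge\Delta$, $q=\phi_i(p+\Delta)$ and $y=S_i(p-\Delta)$. If $q\ge y$, then $q\ge\phi_i(p)$. If $q<y$, then

$$pq-C_i(q)\ge\pi_i(p)-\Delta q\ge\pi_i(p-\Delta)+\Delta(y-q),$$

and again $q\ge\phi_i(p)$.

Define $u$, $V$ and $\hat p$ as in Theorem 1, using $D(p)$. Every maximizer defining $V(\hat p)$ is at least $\phi_i(\hat p)$, so the strategy earns $V(\hat p)$. Lower prices are no better, as before. If $u(p+\Delta)\ge0$, then $u(p)\ge\kappa$. Only case i) can therefore occur at higher prices, and dominance follows.

If $\sigma<\kappa$, then $Q\ge D(p^*)-\sigma>d$. If $\sigma\ge\kappa$, every customer chooses a price-taking optimum, so $Q\ge S(p^*)$. For $p^*=P$ this is at least $d$ by assumption. For $p^*<P$ we have $S(p^*)\ge\sum_i\phi_i(p^*+\Delta)>d$.

Each customer earns at least $\pi_i(p^*)-\kappa\Delta$. The cost bound follows as in Theorem 2.

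Finally, with $x=\phi_i(p^*)$,

$$p^*x-C_i(x)\ge\pi_i(p^*-\Delta)\ge\pi_i(p^*-t)+(t-\Delta)S_i(p^*-t).$$

Since $\pi_i(p^*-t)\ge(p^*-t)x-C_i(x)$, we get $x\ge(1-\Delta/t)S_i(p^*-t)$. Summing over $i$ completes the proof. ∎

Suppose $n\kappa/d$ is bounded, and take $L$ of order $n^{2/3}$ and $t=Pn^{-1/3}$. Then $p^*$ is at most $Pn^{-1/3}$ above any price at which price-taking supply exceeds the bound in the theorem, which is $(1+O(n^{-1/3}))d$. The theorem does not bound the excess volume. That excess can be large if many customers have the same constant marginal cost.

## VII. Conclusion

A single price is compatible with exactly dominant bidding strategies and nearly competitive outcomes. For small customers with costs satisfying (A1) and (A2), it suffices to round the price, bound the increments of the bids and offer the remainder to everyone. The efficiency loss for the volume bought is then of optimal order, in every equilibrium.

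Exact matching rations a few designated customers, and we do not know whether its excess cost can be reduced from order $1/n$ to order $1/n^2$. Collusion, network constraints and costs coupled across periods are not treated here.

## Appendix

We prove Theorem 4. The starting point is the standard envelope formula [19]. It shows that an efficient allocation would let the price respond only to $\sum_i\log\theta_i$, whereas the competitive price responds to $\sum_i\theta_i$. Throughout, $c\le1$, and constants in $O(\cdot)$ depend only on $H$ and $M$.

*Step 1: the envelope formula.* Write

$$m_i=q_i/\theta_i,\qquad \lambda=Q\Big/\sum_j\theta_j\le2,\qquad e_i=|m_i-\lambda|.$$

Let $\mathbb E$ denote expectation over the mechanism's randomization. Define the following functions of the profile:

$$w_i=\mathbb E[pm_i-m_i^2/2],\qquad W=\mathbb E[p\lambda-\lambda^2/2],$$

$$G=\mathbb E[\lambda^2-p\lambda],\qquad R_i=\mathbb E[e_i+e_i^2].$$

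Both $W$ and $G$ are $O(1)$. Put $R=\sup_\theta\sum_iR_i$, which is finite because $0\le q_i\le2n$.

Customer $i$'s truthful expected net revenue is $\theta_iw_i$. As a function of $1/\theta_i$, it is a supremum of affine functions with bounded slopes. It is therefore Lipschitz, with derivative $-\mathbb E[q_i^2]/2$ almost everywhere. In the variable $y_i=\log\theta_i$ this reads $\partial w_i/\partial y_i=\mathbb E[m_i^2-pm_i]$. Hence, for every profile of the others and almost every $y_i$,

$$w_i=W+O(R_i),\qquad \partial w_i/\partial y_i=G+O(R_i). \tag{13}$$

*Step 2: a family of distributions.* Give the square $(0,\log H)^2$ the uniform probability measure. Fix a smooth nonzero $\chi\ge0$, compactly supported in the part of the square where $y_1>y_2$. Scale it so that $\Psi=\partial_2\chi-\partial_1\chi$ satisfies $|\Psi|\le1/2$. Note that $\int\Psi=0$.

Split the customers into $\lfloor n/2\rfloor$ pairs, and give any leftover customer the type $1$. For $t\in[0,1]$, draw the log-types of the pairs independently with density $1+t\Psi$. Denote this expectation by $E_t$. Let $E_t^\ell$ be the same expectation with pair $\ell$ drawn uniformly. Then $E_t^\ell f\le2E_tf$ for $f\ge0$.

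Let $i$ be member $a\in\{1,2\}$ of pair $\ell$, and evaluate $\chi$ at that pair. Integration by parts gives $E_t^\ell[w_i\,\partial_a\chi+\chi\,\partial w_i/\partial y_i]=0$. By (13),

$$E_t^\ell[W\partial_a\chi+G\chi]=O(E_tR_i). \tag{14}$$

*Step 3: $E_tW$ barely changes.* Subtracting (14) for $a=1$ from (14) for $a=2$ cancels $G$. Summing over the pairs gives

$$\frac{\mathrm d}{\mathrm dt}E_tW=\sum_\ell E_t^\ell[W\Psi]=O(R). \tag{15}$$

*Step 4: $E_tG$ is small.* Let $Y$ and $Z$ be the averages over the pairs of $\partial_1\chi/(1+t\Psi)$ and $\chi/(1+t\Psi)$, respectively. Averaging (14) with $a=1$ gives $E_t[WY+GZ]=O(R/n)$.

Under $E_t$, both $Y$ and $Z$ are averages of independent bounded variables. Their means are $0$ and $\int\chi>0$, and their variances are $O(1/n)$. Since $W$ and $G$ are bounded,

$$E_tG=O(n^{-1/2}+R/n). \tag{16}$$

*Step 5: conclusion.* Let $\mu_t$ be the expected average of $\theta$ within a pair. Integration by parts gives

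$$\mu_1-\mu_0=\tfrac12\int\chi\,(e^{y_1}-e^{y_2})>0 .$$

We have $W+G=\mathbb E[\lambda^2]/2$ and $|Q/n-1|\le c$. The average type is at least $1$, and its root mean square deviation from $\mu_t$ is $O(n^{-1/2})$. Thus

$$E_t[W+G]=\frac1{2\mu_t^2}+O(c+n^{-1/2}).$$

Combining this with (15) and (16),

$$0<\frac1{2\mu_0^2}-\frac1{2\mu_1^2}=O(R+c+n^{-1/2}).$$

For small $c$ and large $n$, some profile therefore has $\sum_iR_i\ge c_0$, where $c_0>0$ depends only on $H$ and $M$.

At that profile let $T=\sum_i\mathbb E[e_i^2]$. The Cauchy–Schwarz inequality gives $\sqrt{nT}+T\ge c_0$, so $T=\Omega(1/n)$. In every outcome,

$$\sum_iC_i(q_i)-\mathrm{OPT}(Q)=\tfrac12\sum_i\theta_ie_i^2,\qquad \mathrm{OPT}(Q)\le2n.$$

The expected cost ratio is thus at least $1+T/(4n)=1+\Omega(n^{-2})$.

For a deterministic mechanism, $\sum_ie_i+(\sum_ie_i)^2\ge c_0$, so $\sum_ie_i=\Omega(1)$. If $Q=d=n$, then $\sum_i|q_i-\bar q_i|=\sum_i\theta_ie_i=\Omega(d/n)$. Decreasing $c$ if necessary gives both claims. ∎

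## References

[1] N. Li, L. Chen, and M. A. Dahleh. Demand response using linear supply function bidding. *IEEE Transactions on Smart Grid*, 6(4):1827–1838, 2015.

[2] P. D. Klemperer and M. A. Meyer. Supply function equilibria in oligopoly under uncertainty. *Econometrica*, 57(6):1243–1277, 1989.

[3] R. Wilson. Auctions of shares. *Quarterly Journal of Economics*, 93(4), 1979.

[4] R. Johari and J. N. Tsitsiklis. Parameterized supply function bidding: Equilibrium and efficiency. *Operations Research*, 59(5):1079–1089, 2011.

[5] I. Caragiannis, D. Fotakis, and S. Skoulakis. A unified framework for uniform-price resource allocation mechanisms. arXiv:2606.06151, 2026.

[6] W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance*, 16(1), 1961.

[7] A. Kovalenkov. Simple strategy-proof approximately Walrasian mechanisms. *Journal of Economic Theory*, 103(2), 2002.

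[8] K. Lin, B. Wang, and P. You. Mechanism design for efficient Nash equilibrium in oligopolistic markets. arXiv:2106.11120, 2021.

[9] L. M. Ausubel, P. Cramton, M. Pycia, M. Rostek, and M. Weretka. Demand reduction and inefficiency in multi-unit auctions. *Review of Economic Studies*, 81(4), 2014.

[10] E. M. Azevedo and E. Budish. Strategy-proofness in the large. *Review of Economic Studies*, 86(1), 2019.

[11] S. Li and W. Zhang. Uniform-price mechanism design for a large population of dynamic agents. arXiv:1507.04374, 2015.

[12] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden, and V. Syrgkanis. The price of anarchy in large games. In *ACM Symposium on Theory of Computing*, 2016.

[13] S. Brânzei, A. Filos-Ratsikas, P. B. Miltersen, and Y. Zeng. Walrasian pricing in multi-unit auctions. In *Mathematical Foundations of Computer Science*, 2017.

[14] A. V. Goldberg and J. D. Hartline. Envy-free auctions for digital goods. In *ACM Conference on Electronic Commerce*, 2003.

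[15] A. V. Goldberg, J. D. Hartline, A. R. Karlin, M. Saks, and A. Wright. Competitive auctions. *Games and Economic Behavior*, 55(2), 2006.

[16] Z. Peng. Uniform-price mechanism design for automated market makers. arXiv:2610.23547, 2026.

[17] I. Kremer and K. G. Nyborg. Underpricing and market power in uniform price auctions. *Review of Financial Studies*, 17(3), 2004.

[18] D. McAdams. Adjustable supply in uniform price auctions: Non-commitment as a strategic tool. *Economics Letters*, 95(1), 2007.

[19] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2), 2002.
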